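# The Critical Delay for $k$-hop Observer-Based Control of Lipschitz Multi-agent Systems with Given Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the per-hop delay $\tau$ can be if every globally Lipschitz $k$-hop closed loop with a given gain matrix is to be implemented over $1$-hop links. The threshold is $\tau v=1$, where $v$ is a speed computed from the gains and the hop distances. For $\tau v<1$ we design a distributed observer that uses a common clock and only each agent's own model. Without disturbances it converges exponentially when predicted trajectories are exchanged exactly, and any fixed accuracy takes a number of bits linear in the agents' state dimension on each time interval. For $\tau v>1$ and an irreducible gain matrix we prove two worst-case converses. On the given network, with private controllers and a suitable state norm, deterministic protocols with dimension-independent performance need exponentially many bits. On larger networks with the same local gains, no protocol has size-independent performance, even with scalar agents and unlimited messages. For total gain at most $L$ per agent, the worst-case critical delay is $1/(ekL)$.

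## I. Introduction

Cooperative tasks often couple agents that share no communication link. A $k$-hop observer lets each agent reconstruct the states within $k$ hops by talking only to its immediate neighbors. Such observers were introduced by Gasparri and Marino [2]. Zaccherini, Liu and Dimarogonas [1] reduced the number of estimates and showed that a set-Input to State Stable (set-ISS) controller keeps its objective when it is fed with them. Directed switching graphs are treated in [3]. These designs assume instantaneous communication, and the effect of delays is left open in [1].

With delays, estimation becomes a circular prediction problem. To know the present state of agent $j$, agent $i$ must predict the recent inputs of $j$. These depend on predictions made by $j$ about other agents, including $i$.

Several works address related questions. Fang, Diagne and Zhu [4] compensate communication delays exactly for linear discrete-time leader following on acyclic graphs, and observe that cycles can lead to an infinite chain of dependencies. Jeong, Lee and Shim [5] retain practical synchronization under arbitrary constant delays by slowing the agents down, assuming contractive blended dynamics. Karafyllis and Krstic [6] construct approximate predictors for a single nonlinear plant with a known model. To our knowledge, no matching upper and lower delay bounds are available for general nonlinear $k$-hop controllers.

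This paper gives such bounds. Let $M_{ij}$ be the closed-loop gain from agent $j$ to agent $i$, let $d_{ij}$ be their hop distance, and let $m(\beta)$ be the largest real eigenvalue of $[M_{ij}e^{\beta d_{ij}}]$. Define
$$v=\inf_{\beta>0}\frac{m(\beta)}{\beta}.\tag{1}$$
For globally Lipschitz closed loops with these gains, we prove the following.

1. If $\tau v<1$, agents that share a clock can resolve the circularity by exchanging predicted trajectories (Theorem 1). No stability, input bound or knowledge of other agents' models is required. With exact messages and no disturbances, a variant recovers the delay-free trajectory itself (Theorem 3).
2. If $\tau v>1$ and $M$ is irreducible, there are networks with the same local gains on which the worst-case settling time plus the logarithm of the peak error grows at least linearly with the network size, for every protocol (Theorem 4).
3. If $\tau v>1$ and $M$ is irreducible, the obstruction is already present on the given network. Suppose the controllers are private. For a suitable norm on the $N$-dimensional agent state, a deterministic protocol with small error and fixed settling time and peak needs $2^{\Omega(N)}$ bits on a fixed interval (Theorem 5). Below the threshold, $O(N)$ bits suffice (Corollary 1).

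The converses concern the worst closed loop with gains $M$, and a particular controller may tolerate more delay. The boundary $\tau v=1$ is not decided.

The tools have known origins. The observer is a real-time form of waveform relaxation [7], and predicted trajectories are also exchanged in distributed predictive control [8]. Formula (1) has the form of a Lieb–Robinson velocity [9] and of a linear spreading speed [10]. The constant $1/e$ is familiar from the theory of small delays [11]. Theorem 5 adapts the pointer-chasing argument of [12], [13], together with the device of hiding a chain of directions in high dimension, familiar from parallel optimization [14].

Section II states the problem. Section III presents the observer and Section IV the feedback controller. Section V proves the converses, Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Problem Setting

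**Notation.** We write $z^+=\max\{z,0\}$. The symbol $\|\cdot\|$ denotes a fixed, arbitrary norm on $\mathbb R^N$, and $\|M\|_\infty=\max_i\sum_j|M_{ij}|$. Differential inequalities hold almost everywhere.

A matrix $B$ is Metzler if its off-diagonal entries are nonnegative. We use the following Perron–Frobenius facts [15]. The spectral abscissa $m$ of such a matrix is an eigenvalue, $e^{tB}\ge0$ for $t\geq0$, and $(\nu I-B)^{-1}\ge0$ for $\nu>m$. If $B$ is irreducible, then $m$ is simple and $e^{-mt}e^{tB}$ converges to a positive matrix.

### A. Multi-agent systems

The agents $i\in\mathcal V=\{1,\dots,n\}$, $n\ge2$, obey
$$\dot x_i=f_i(x_i)+u_i+w_i,\qquad x_i\in\mathbb R^N,$$
with measurable disturbances $\|w_i(t)\|\le\bar w$. This includes the model of [1]. Each agent measures its own state. A controller $u_i=q_i(t,x)$ has been designed for perfect information, and $F_i=f_i+q_i$ is the resulting closed loop.

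**Assumption 1.** The map $F$ is continuous. There are a Metzler matrix $M$ and constants $\ell\ge\max\{1,\|M\|_\infty\}$ and $V\ge0$ such that:

1. $F_i$ is $M_{ij}$-Lipschitz in $x_j$ for $j\ne i$.
2. If $x,x'$ differ only in component $i$ and $z=x_i-x_i'$, then
$$\lim_{h\downarrow0}\frac{\|z+h(F_i(t,x)-F_i(t,x'))\|-\|z\|}{h}\le M_{ii}\|z\|.$$
3. $\|F_i(t,x)-F_i(t,x')\|\le\ell\max_j\|x_j-x_j'\|$ for all $x,x'$, and $\|F_i(t,x(0))\|\le V(1+t)$.

Thus $M_{ii}$ is a one-sided Lipschitz constant and may be negative. If $\dot z_i=F_i(t,z)+p$ and $\dot z_i'=F_i(t,z')+p'$, then items 1 and 2 give
$$\frac{d}{dt}\|z_i-z_i'\|\le\sum_jM_{ij}\|z_j-z_j'\|+\|p-p'\|.\tag{2}$$

### B. Communication graph

The agents communicate over a connected undirected graph $\mathcal G$ with hop distances $d_{ij}$. Each link has delay $\tau>0$. The controller is $k$-hop, meaning that $M_{ij}=0$ when $d_{ij}>k$. We set $M(\beta)=[M_{ij}e^{\beta d_{ij}}]$, so that $m(\beta)$ in (1) is its spectral abscissa. The value $v=-\infty$ is allowed.

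**Definition 1.** In a *protocol*, the input and the outgoing messages of agent $i$ at time $t$ are deterministic functions of $F_i$, of its own past state, and of the messages its neighbors sent to it up to time $t-\tau$. These functions may be tailored to $\mathcal G$, $M$, $N$, the norm and the family of closed loops considered. A protocol is *digital* if its messages are binary strings whose times and lengths are fixed in advance, with finitely many messages on each bounded interval.

Let $a=1+\|M\|_\infty$. A closed loop is *normalized* if $x(0)=0$, $w=0$, and Assumption 1 holds with $V=1$ and $\ell=3a$.

**Definition 2.** Let $\tilde u_i(t)=u_i(t)-q_i(t,x(t))$ and $T,P\ge1$. A protocol *$(\varepsilon,T,P)$-implements* $F$ if, for every $i$, $\|\tilde u_i(t)\|\le P$ for $t\ge0$ and $\|\tilde u_i(t)\|\le\varepsilon$ for $t\ge T$.

An observer with error at most $\varepsilon/\ell$ gives $\|\tilde u_i\|\le\varepsilon$. Definition 2 asks for less: no estimates need be formed, and the transient may be used to steer the network to a convenient trajectory.

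**Problem 1.** Find the delays for which, for each $\varepsilon>0$, all normalized closed loops with gains $M$ can be implemented scalably. By this we mean that $T$ and $P$ do not grow with the state dimension, or with the network size at fixed local gains, and that communication is polynomial in the state dimension.

## III. Distributed $k$-hop Predictive Observer

Agent $i$ computes a *plan* $\xi_i(t,\cdot)$, its prediction at time $t$ of its own future. Plans are issued at the multiples of a period $\Delta$, stamped with their time of issue, and relayed up to $k$ hops.

For each $j\neq i$ with $M_{ij}>0$, let $\eta^i_j(t,\cdot)$ be the copy of the latest plan of $j$ held by $i$ at time $t$. Before a plan arrives, this is a constant guess within $E_0$ of $x_j(0)$. Writing $\eta^i$ for the collection of these copies, the observer and the controller are
$$\begin{aligned}
\partial_s\xi_i(t,s)&=F_i\big(s,\xi_i(t,s),\eta^i(t,s)\big),\quad s\ge t,\qquad \xi_i(t,t)=x_i(t),\\
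\hat x^i_j(t)&=\eta^i_j(t,t),\qquad u_i(t)=q_i\big(t,x_i(t),\hat x^i(t)\big).
\end{aligned}\tag{3}$$

**Assumption 2.** The agents share a clock, and a plan arrives strictly after it is issued. For $t\ge\bar\tau d_{ij}$, agent $i$ holds a plan of $j$ with stamp at least $t-\bar\tau d_{ij}$. A copy of a plan with stamp $\sigma$ is piecewise continuous and satisfies
$$\|\eta^i_j(t,s)-\xi_j(\sigma,s)\|\le\delta e^{\mu(s-\sigma)},\qquad s\ge\sigma,\tag{4}$$
where $\delta\geq 0$ and $\mu$ is chosen below.

If $\Delta$ divides $\tau$ and plans follow shortest paths, we can take $\bar\tau=\tau+\Delta$. Hence $\tau v<1$ gives $\bar\tau v<1$ for small $\Delta$. Assumption 2 also covers varying delays and lost packets within the stated age bound.

When $\bar\tau v<1$, there are $\beta>0$, $\nu$ and $y\in\mathbb R^n$ with
$$M(\beta)y\le\nu y,\qquad 0<\nu<\beta/\bar\tau,\qquad 1\le y_i\le\bar y.\tag{5}$$
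Indeed, choose $\beta$ and $\nu$ with $m(\beta)^+<\nu<\beta/\bar\tau$, and let $y$ be a multiple of $(\nu I-M(\beta))^{-1}1_n$. Set
$$\lambda=\tfrac12(\beta/\bar\tau-\nu),\qquad\mu=\nu+\lambda,$$
so that $(\mu+\lambda)\bar\tau=\beta$. In Sections III and IV, $C\geq1$ denotes constants depending only on $\beta,\nu,\bar\tau,\bar y,k,\ell$.

**Lemma 1.** Assume (5). Let $O_i(t,s)\ge0$ be defined for $t\in\mathbb R$ and $s\ge0$, and be measurable in $s$. Suppose that $O_i(t,s)\le By_ie^{\mu s}$ and that, for some $b\ge0$ and all $t\ge0$,
$$O_i(t,s)\le\int_0^se^{M_{ii}(s-r)}\Big[\sum_{j\ne i}M_{ij}O_j(t-\bar\tau d_{ij},r)+be^{\mu(r-t)}\Big]dr.\tag{6}$$
Then
$$O_i(t,s)\le U_i(t,s):=y_ie^{\mu(s-t)}\big(Be^{-\lambda t}+b/\lambda\big).$$

*Proof.* By (5),
$$0\le\sum_{j\ne i}M_{ij}e^{\beta d_{ij}}y_j\le(\nu-M_{ii})y_i,\qquad
\int_0^se^{M_{ii}(s-r)}e^{\mu r}dr\le\frac{e^{\mu s}}{\mu-M_{ii}}.\tag{7}$$
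Let $\rho=\max_i(\nu-M_{ii})/(\mu-M_{ii})<1$. We show by induction on $p$ that $O_i\le U_i+\rho^pBy_ie^{\mu s}$. This holds for $p=0$, and it holds for all $p$ when $t<0$.

For $t\ge0$, insert the induction hypothesis into (6). By the first part of (7) and $\mu=\nu+\lambda$, the bracket is at most
$$(\mu-M_{ii})\big[U_i(t,r)+\rho^{p+1}By_ie^{\mu r}\big].$$
The second part of (7) completes the induction. Let $p\to\infty$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold with $\bar\tau v<1$, and let the agents run (3). Then every estimate satisfies
$$\|\hat x^i_j(t)-x_j(t)\|\le C\big[(V+E_0)e^{-\lambda t}+\delta+\bar w\big],\qquad t\ge0.\tag{8}$$

*Proof.* Between arrivals of messages, (3) consists of globally Lipschitz equations, so solutions exist for all time. Extend each plan to the past by setting $\xi_i(t,s)=x_i(s)$ for $0\le s\le t$. The extended plan solves
$$\partial_s\xi_i=F_i\big(s,\xi_i,\eta^i(\min\{s,t\},s)\big)+w_i(s)1_{\{s<t\}},\qquad s\ge0.\tag{9}$$

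*Step 1: growth of the plans.* Put $c=\ell\delta+V(1+1/\mu)+\bar w$ and $B'=E_0+c/\lambda$. We claim that
$$\|\xi_i(t,s)-x_i(0)\|\le B'y_ie^{\mu s}.\tag{10}$$
The initial guesses obey this bound. Equation (9) involves only guesses and plans issued before $t$, so we may use induction on the issue times. Let $z(s)$ be the left side of (10). Comparing (9) with the constant curve $x(0)$ through (2) gives
$$\dot z\le M_{ii}z+\big[(\nu-M_{ii})B'+c\big]y_ie^{\mu s},\qquad z(0)=0.$$
Since $c\le\lambda B'$, (7) yields (10).

*Step 2: revision of the plans.* For $t\ge0$, let $\mathcal X_i(t)=\{\xi_i(t',\cdot):t'\ge t\}$. For $t<0$, let $\mathcal X_i(t)$ consist of $\mathcal X_i(0)$ and all initial guesses of $x_i$. Let $O_i(t,s)$ be the diameter of the set of values of these curves at $s$. This set contains $x_i(s)$. By (10), $O_i(t,s)\le2B'y_ie^{\mu s}$.

Fix $t\ge0$ and two curves in $\mathcal X_i(t)$. They agree on $[0,t]$. For $s\ge t$, each copy of a plan of $j$ appearing in (9) is within $\delta e^{\beta k}e^{\mu(s-t)}$ of the value of a curve in $\mathcal X_j(t-\bar\tau d_{ij})$. The two disturbance terms differ by at most $\bar w$. Hence (2) gives (6) with $b=2\ell e^{\beta k}\delta+\bar w$.

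Lemma 1 now gives
$$\begin{aligned}\|\hat x^i_j(t)-x_j(t)\|&\le O_j(t-\bar\tau d_{ij},t)+\delta e^{\beta k}\\&\le\bar ye^{\beta k}\big(2B'e^{-\lambda t}+b/\lambda\big)+\delta e^{\beta k},\end{aligned}$$
which implies (8). ∎

An exact plan is a function on a half-line. The weight in (4) allows it to be truncated and quantized.

**Corollary 1.** Let $\tau v<1$ and $0<\varepsilon<1$. For every $N$ and every norm, a digital protocol $(\varepsilon,T,P)$-implements all normalized closed loops, with $T\le C\ln(2/\varepsilon)$ and $P\le C$. It sends at most $K(t,\varepsilon)N$ bits up to time $t$, where $K$ does not depend on $N$ or on the norm.

*Proof.* Use zero initial guesses and $\delta=\varepsilon/(2C\ell)$, with $C$ from (8). The bounds on $T$ and $P$ follow once (4) is met.

Encode a plan with stamp $\sigma$ by sampling it on $[\sigma,\sigma+H]$, rounding each sample within $\delta/2$, and holding each value until the next. The last value is held forever. Such a copy has norm at most $\delta+\sup_{r\le s}\|\xi_j(\sigma,r)\|$ at $s$.

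The induction of Step 1 therefore also works with $\mu'=\nu+\lambda/2$ in place of $\mu$ and $\lambda/2$ in place of $\lambda$. With Assumption 1, it bounds $\|\xi_j\|$ and $\|\partial_s\xi_j\|$ by $C'e^{\mu's}$, where $C'$ is independent of $N$ and of the norm.

Beyond the horizon, the coding error is at most $2C'e^{\mu's}+\delta$. Since $\mu'<\mu$, this satisfies (4) for a large enough $H=H(\sigma,\delta)$. Within the horizon, the plan is bounded and Lipschitz, so a number of samples independent of $N$ gives error at most $\delta$. In any norm, a ball of radius $\rho$ has a $\delta/2$-net with at most $(1+4\rho/\delta)^N$ points. Each sample thus takes $O(N)$ bits. ∎

**Remark 1.** If the plans stay in a fixed ball and have bounded speed, the horizon and the sampling grid can be chosen independently of $\sigma$. The bit rate is then constant.

## IV. $k$-hop Estimation-Based Feedback Controller

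Let $\tilde x$ collect the estimation errors, and give stacked vectors the maximum of the norms of their components. The closed loop is *set-ISS* with respect to $\mathcal A$ [1], [16] if there are $\alpha\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for all $t\ge t_0\geq0$,
$$\operatorname{dist}(x(t),\mathcal A)\le\alpha\big(\operatorname{dist}(x(t_0),\mathcal A),t-t_0\big)+\gamma\Big(\sup_{[t_0,t]}\|(\tilde x,w)\|\Big).$$

**Theorem 2.** Under the hypotheses of Theorem 1, a set-ISS closed loop satisfies
$$\limsup_{t\to\infty}\operatorname{dist}(x(t),\mathcal A)\le\gamma\big(C(\delta+\bar w)\big).$$
In particular, it converges to $\mathcal A$ when $\delta=\bar w=0$.

*Proof.* Insert (8) into the definition, let $t\to\infty$, and then let $t_0\to\infty$. ∎

With exact messages, the set-ISS hypothesis can be removed. Replace the plans by the solutions, on all of $s\ge0$, of
$$\partial_s\zeta_i(t,s)=F_i\big(s,\zeta_i(t,s),\eta^i(t,s)\big)+w_i(s)1_{\{s<t\}},\qquad\zeta_i(t,0)=x_i(0),\tag{11}$$
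where $\eta^i$ now holds the received curves $\zeta_j$. Agent $i$ can solve (11), because its past state and input determine the integral of its past disturbance. Apply
$$u_i=-f_i(x_i)+F_i\big(t,\zeta_i(t,t),\eta^i(t,t)\big)+\mu\big(\zeta_i(t,t)-x_i\big).\tag{12}$$

**Theorem 3.** Let Assumptions 1 and 2 hold with $\bar\tau v<1$, and let the curves (11) be transmitted exactly. Let $x^*$ solve the delay-free system $\dot x^*=F(t,x^*)+w$ with $x^*(0)=x(0)$. Under (12),
$$\max_i\|x_i(t)-x_i^*(t)\|\le C\big[(V+E_0)e^{-\lambda t}+\bar w\big].$$

*Proof.* The bound (10) holds for $\zeta_i$ by the same induction, and for $x^*$ by (2) and comparison. Put
$$O_i(t,s)=\sup_{t'\ge t^+}\|\zeta_i(t',s)-x_i^*(s)\|,$$
including the initial guesses in the supremum when $t<0$. The disturbance terms in the equations of $\zeta_i(t',\cdot)$ and $x_i^*$ differ only for $s\ge t'$. Hence (2) gives (6) with $b=\bar w$.

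By Lemma 1, $\zeta_i(t,t)$ and $\eta^i_j(t,t)$ are within $E(t)=C[(V+E_0)e^{-\lambda t}+\bar w]$ of $x_i^*(t)$ and $x_j^*(t)$, respectively. Therefore
$$\dot x_i-\dot x_i^*=-\mu(x_i-x_i^*)+p_i,\qquad\|p_i(t)\|\le(\ell+\mu)E(t).$$
Integrate and use $\mu>\lambda$. ∎

**Remark 2.** Replacing $F(t,x)$ by $cF(ct,x)$, with $0<c\le1$, multiplies $v$ by $c$. So if $\bar\tau v\ge1$, the same controller can still be run in slow motion at any speed factor $c<1/(\bar\tau v)$. This factor does not depend on a stability margin.

## V. Necessity of the Delay Bound

Throughout this section $M$ is irreducible, $\tau v>1$ and $f_i=0$. Put $A=M+aI$, so that $A\ge0$ and $\|A\|_\infty\le2a$.

### A. A front faster than the messages

We first show that the gains $M$ can carry a signal faster than the links do, in spite of persistent errors. Variables are indexed by pairs $(i,d)$ with $i\in\mathcal V$ and integer $d\ge0$. Terms with a negative second index are omitted.

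**Lemma 2.** There are $\varepsilon_1\in(0,\frac12]$ and $C_1$, depending only on $M$, $\mathcal G$ and $\tau$, with the following property. For every $T\ge1$ there are $d_*\le C_1T$ and $t_*\in[T,\tau d_*)$ such that, whenever absolutely continuous functions $Z_{i,d}$, $d\le d_*$, satisfy $Z_{i,d}(T)\ge-\varepsilon_1$ and
$$\dot Z_{i,d}\ge-aZ_{i,d}+\sum_jA_{ij}\big(Z_{j,d-d_{ij}}\big)^++t\,1_{\{(i,d)=(1,0)\}}-\varepsilon_1\tag{13}$$
on $[T,t_*]$, then $Z_{1,d_*}(t_*)\ge\frac12$.

*Proof.* Since $a\ge1$, (13) keeps $Y_{i,d}=Z_{i,d}+\varepsilon_1$ nonnegative. It also gives
$$\dot Y_{i,d}\ge\sum_jM_{ij}Y_{j,d-d_{ij}}+t\,1_{\{(i,d)=(1,0)\}}-2a\varepsilon_1.$$
The linear part is a positive system, triangular and shift invariant in $d$. Let $K_d(r)\ge0$ be its response at $(1,d)$ and time $r$ to a unit initial value at $(1,0)$. Then
$$\sum_{d\geq0}K_d(r)e^{\beta d}=\big(e^{rM(\beta)}\big)_{11},\qquad\beta\in\mathbb R.\tag{14}$$
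Put $S(h)=2a\int_0^h\|e^{rM}\|_\infty dr$. For $t\ge T$, variation of constants and positivity give
$$Y_{1,d'+d}(t+h)\ge K_d(h)Y_{1,d'}(t)-\varepsilon_1S(h),\tag{15}$$
$$Y_{1,d}(t+h)\ge t\int_0^hK_d(r)\,dr-\varepsilon_1S(h).\tag{16}$$

By irreducibility, $m$ is analytic, and (14) is asymptotic to a positive multiple of $e^{m(\beta)r}$. For fixed $\beta\geq0$ and $\kappa>0$, there is consequently $c>0$ such that, for large $r$,
$$\sum_{|d-m'(\beta)r|\le\kappa r}K_d(r)e^{\beta d}\ge ce^{m(\beta)r}.\tag{17}$$
To see this, apply (14) at $\beta\pm\theta$. The two omitted tails are
$$O\big(\exp\{r[m(\beta\pm\theta)\mp\theta m'(\beta)-\theta\kappa]\}\big),$$
which is $o(e^{m(\beta)r})$ for small $\theta>0$.

Since $m(\beta)\ge v\beta$ for $\beta>0$, we have $m(0)\ge0$. There are two cases.

*Case 1: $m(0)>0$.* The ratio $m(\beta)/\beta$ tends to infinity as $\beta\downarrow0$. It does so as $\beta\to\infty$ too, because $m(\beta)\ge\rho_0e^\beta-a$, where $\rho_0>0$ is the spectral radius of the off-diagonal part of $M$. At its smallest minimizer $\beta_*$ we have $m'(\beta_*)=v>1/\tau$.

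By the mean value theorem, the ratio has negative derivative at points arbitrarily close to $\beta_*$. Hence there are $\beta,\kappa>0$ with
$$m'(\beta)-\kappa>1/\tau,\qquad m(\beta)>\beta\big(m'(\beta)+\kappa\big).$$
The sum in (17) has $O(r)$ terms, so its largest $K_d(r)$ tends to infinity. Fix $h_0\ge1$ and $d_0$ with $K_{d_0}(h_0)\ge2$ and $\tau d_0>h_0$. Choose $\varepsilon_1\le\frac12$ with $\varepsilon_1S(h_0)\le1$.

We have $K_0(r)=e^{M_{11}r}\ge e^{-a}$ on $[0,1]$. Thus (16), with $t=2e^aT$ and $h=1$, gives $Y_{1,0}(t_0)\ge1$ at $t_0=2e^aT+1$. Iterating (15) gives $Y_{1,pd_0}(t_0+ph_0)\ge1$. Take the least $p$ with $\tau pd_0>t_0+ph_0$, and set $d_*=pd_0$ and $t_*=t_0+ph_0$.

*Case 2: $m(0)=0$.* Now $S(h)\le C_2h$ and $m'(0)\ge v>1/\tau$. Choose $\kappa\in(0,1)$ with
$$v_1:=(1-\kappa)\big(m'(0)-\kappa\big)>1/\tau.$$
Integrate (17), with $\beta=0$, over $r\in[(1-\kappa)h,h]$. The result is at least $c\kappa h$, and only $O(h)$ values of $d$ occur. So there is $c_1>0$ such that, for all large $h$, some integer $d_*\in[v_1h,(m'(0)+\kappa)h]$ has $\int_0^hK_{d_*}\ge c_1$.

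Let $c_2=(\tau v_1-1)/2$ and $\varepsilon_1=\min\{\frac12,c_1c_2/(2C_2)\}$. With $t=c_2h$, (16) gives
$$Y_{1,d_*}(t_*)\ge c_1c_2h/2,\qquad t_*=(1+c_2)h<\tau d_*.$$
Take $h$ to be a large constant multiple of $T$, so that $t\ge T$ and the right side is at least $1$.

In both cases $d_*=O(T)$ and $Z_{1,d_*}(t_*)\ge1-\varepsilon_1\ge\frac12$. ∎

For the rest of the section, set
$$\varepsilon_0=\frac{\varepsilon_1}{5a},\qquad T_1=T+\ln(P/\varepsilon_0).$$

### B. Large networks with unlimited messages

Let $\mathcal G_D$ have the agents $(i,d)$, $0\le d\le D$. Distinct agents $(i,d)$ and $(j,d')$ are linked when $d_{ij}\le1$ and $|d-d'|\le1$. Their hop distance is then $\max\{d_{ij},|d-d'|\}$.

Give $(i,d)$ the gain $M_{ij}$ from $(j,d-d_{ij})$. Apart from terms omitted at the boundary, it has the same gains at the same distances as agent $i$ of $\mathcal G$. In particular, for delays below the threshold, (5) holds on $\mathcal G_D$ with $y_{(i,d)}=y_i$, and Theorem 1 is uniform in $D$.

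**Theorem 4.** Let $M$ be irreducible and $\tau v>1$. There is a constant $C_3$ such that, if $D\ge C_3(T+\ln P)$, there are two normalized scalar closed loops on $\mathcal G_D$, differing at a single agent, for which no protocol $(\varepsilon_0,T,P)$-implements both.

*Proof.* Let $g:\mathbb R_{\geq0}\to[0,1]$ be continuous, zero up to $T_1$ and one from $T_1+1$ on. For $b\in\{0,1\}$, define
$$F^b_{i,d}(t,x)=-ax_{i,d}+g(t)\sum_jA_{ij}\big(x_{j,d-d_{ij}}-2\varepsilon_0\big)^++b\,t\,1_{\{(i,d)=(1,0)\}}.$$
Both closed loops are normalized and have the prescribed gains. Take $d_*,t_*$ from Lemma 2 with starting time $T_1+1$, and choose $C_3$ so that $D\ge\max\{d_*,k\}$. Suppose that a protocol implements both.

If $b=0$, then $\dot x=-ax+\tilde u$ up to $T_1$. Hence $|x_{i,d}(T)|\le P$ and $|x_{i,d}(T_1)|\le2\varepsilon_0$. After $T_1$, the constant $2\varepsilon_0$ is a supersolution of this cooperative system. Therefore $x_{1,d_*}(t_*)\le2\varepsilon_0<\frac12$.

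If $b=1$, then $\dot x_{i,d}\ge-ax_{i,d}-|\tilde u_{i,d}|$, so $x_{i,d}\ge-2\varepsilon_0$ from $T_1$ on. From $T_1+1$ on, (13) holds, because the error is at most $4a\varepsilon_0+\varepsilon_0\le\varepsilon_1$. Therefore $x_{1,d_*}(t_*)\ge\frac12$.

The two closed loops differ only at $(1,0)$, which is $d_*$ hops from $(1,d_*)$. Since $t_*<\tau d_*$, the state $x_{1,d_*}(t_*)$ must be the same in both runs. This is a contradiction. ∎

### C. The given network with finite messages

On a fixed network, information reaches every agent after a bounded time, so the preceding argument does not apply. Instead we make the front circulate among the same agents, through directions of the state space that cannot be guessed in advance. This requires two lemmas.

**Lemma 3.** Let $B\ge1$ and $0<\vartheta<1$. Put $J=\lceil2B^2/\vartheta^2\rceil$ and $\gamma=\vartheta/(2JB)$. Let $(e_p)$ and $(e'_p)$ be Euclidean unit vectors with a common finite index set, such that inner products within each family have modulus at most $\gamma$ for distinct indices. Then:

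1. For $\|z\|_2\le B$, fewer than $J$ indices satisfy $\langle z,e_p\rangle>\vartheta$.
2. There is a $1$-Lipschitz map $\Gamma$ with $\Gamma(0)=0$ and $\langle\Gamma(z),e_p'\rangle\ge\langle z,e_p\rangle^+-3\vartheta$ for all $p$ and all $\|z\|_2\le B$.

*Proof.* The Gram matrix of at most $2J$ vectors from one family has norm at most $\kappa=1+\vartheta/B\le2$. If item 1 failed, we would have $J\vartheta^2<2B^2$, which is false.

Let $\bar z$ be the projection of $z$ onto the ball of radius $B$, and set
$$\Gamma(z)=\kappa^{-1}\sum_p\big(\langle\bar z,e_p\rangle-\vartheta\big)^+e_p'.$$
At any two points, at most $2J$ terms are active in total. Applying the Gram bound to both families gives the Lipschitz constant $\kappa^{-1}\sqrt\kappa\sqrt\kappa=1$.

In $\langle\Gamma(z),e_p'\rangle$, the threshold loses at most $\vartheta$. The factor $\kappa^{-1}$ loses at most $(1-\kappa^{-1})B\le\vartheta$. The other terms lose at most $J\gamma B\le\vartheta$. ∎

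The next lemma is the pointer-chasing bound of [12], [13], with rounds replaced by travel times on $\mathcal G$. We write $[R]=\{1,\dots,R\}$.

**Lemma 4.** Let $i_0,\dots,i_l$ be agents with $l\geq1$ and $i_r\ne i_{r-1}$, and put $\theta_r=\tau\sum_{h=1}^rd_{i_hi_{h-1}}$. Suppose the agents have independent finite private data $X_i$. The data of $i_0$ include a uniform $p_0\in[R]$, and those of $i_r$ include a uniformly random function $\varphi_r:[R]\to[R]$. Let $p_r=\varphi_r(p_{r-1})$.

Suppose a digital protocol sends $b$ bits before time $\theta_l$, and agent $i_l$ produces a list of at most $J$ symbols at a fixed time $t<\theta_l$. Then
$$\Pr\{p_{l-1}\text{ is in the list}\}\le\frac JR+l\sqrt{\frac{b\ln2+l\ln R}{2R}}.\tag{18}$$

*Proof.* Let $\Pi_r$ consist of the messages sent by each agent $j$ strictly before time $\theta_r-\tau d_{ji_r}$. Then $\Pi_0$ is empty, and the triangle inequality gives two further properties:

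- $\Pi_r$ contains every message on which one of its members depends.
- $\Pi_r\subseteq\Pi_{r+1}$, and the two contain the same messages sent by $i_r$.

Define
$$H_r=(\Pi_r,p_0,\dots,p_{r-1}),\qquad H_r'=(\Pi_{r+1},p_0,\dots,p_{r-1}).$$
Fixing either variable imposes a separate constraint on each $X_j$, so the private data remain conditionally independent. The constraint on $X_{i_r}$ is the same for both. Given the earlier pointers, $p_r$ is a function of $X_{i_r}$. It therefore has the same conditional law given $H_r$ as given $H_r'$.

Let $\delta_r$ be the expected total variation distance between this law and the uniform law. Then $\delta_0=0$.

For $r\ge1$ we have $H_r=(H'_{r-1},p_{r-1})$. Given $H'_{r-1}$, the pointer $p_{r-1}$ is independent of $\varphi_r$. Let $\chi(p)\in[0,1]$ be the distance from uniform of the law of $\varphi_r(p)$ given $H'_{r-1}$. Then
$$\delta_r=\mathbb E\,\chi(p_{r-1})\le\delta_{r-1}+\frac1R\sum_p\mathbb E\,\chi(p).$$
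The entries of $\varphi_r$ are independent, so the mutual informations, in nats, satisfy
$$\sum_pI\big(\varphi_r(p);H'_{r-1}\big)\le I\big(\varphi_r;H'_{r-1}\big)\le b\ln2+l\ln R.$$
By Pinsker's and Jensen's inequalities, $\delta_r-\delta_{r-1}$ is at most the square root in (18).

The list is a function of $X_{i_l}$ and $\Pi_l$. Given $H'_{l-1}$, it is therefore independent of $p_{l-1}$. The probability in (18) is thus at most $J/R+\delta_{l-1}$. ∎

**Theorem 5.** Let $M$ be irreducible and $\tau v>1$. For all $T,P\ge1$ there are $c,t_1,N_0>0$ with the following property. For each $N\ge N_0$ there is a norm on $\mathbb R^N$ for which every digital protocol on $\mathcal G$ that $(\varepsilon_0,T,P)$-implements all normalized closed loops sends at least $2^{cN}$ bits before time $t_1$.

*Proof.* Take $d_*,t_*$ from Lemma 2 with starting time $T_1$, and put $t_1=\tau d_*$. By Grönwall's inequality, every successful run satisfies
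$$\|x_i(t)\|\le B:=(1+t_*+P)\,t_*\,e^{3at_*},\qquad t\le t_*.$$

*Step 1: the state space.* A *walk* is a sequence $\omega=(i_0,\dots,i_l)$ with $i_0=1$, $i_r\ne i_{r-1}$ and $M_{i_ri_{r-1}}>0$. Its length is $|\omega|=\sum_rd_{i_ri_{r-1}}$, and $\omega^-$ denotes $\omega$ without its last entry. We consider only walks with $|\omega|\le d_*$, including the trivial walk $o=(1)$. Let $W$ be their number.

Split $\mathbb R^N$ into $W$ blocks, one for each walk, of dimension at least $N'=\lfloor N/W\rfloor$. The norm is the sum of the Euclidean norms of the blocks. Set $\vartheta=\varepsilon_0/(6aW)$ and take $J,\gamma$ from Lemma 3. None of $W,B,\vartheta,J,\gamma$ depends on $N$. Put
$$R=\Big\lfloor\exp\frac{\gamma^2N'}{5(d_*+1)}\Big\rfloor.$$

In the block of a walk $\omega$ with $l$ steps, fix unit vectors $e^\omega_p$, $p\in[R]^{l+1}$, whose pairwise inner products have modulus at most $\gamma$. Normalized random sign vectors have this property with positive probability. Indeed, a pair fails with probability at most $2e^{-\gamma^2N'/2}$ by Hoeffding's inequality, and there are at most $e^{\gamma^2N'/5}$ vectors.

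*Step 2: the closed loops.* Agent 1 receives $p_0\in[R]$. For each $\omega\ne o$, the last agent of $\omega$ receives a function $\varphi_\omega:[R]\to[R]$. All these data are independent and uniform.

For a string $p$, let $\Phi_\omega(p)$ be $p$ followed by the value of $\varphi_\omega$ at the last symbol of $p$. The map $\Phi_\omega$ is injective. Define the *true labels* by $\pi_o=(p_0)$ and $\pi_\omega=\Phi_\omega(\pi_{\omega^-})$.

Let $\Gamma_\omega$ be the map of Lemma 3 for the families $(e^{\omega^-}_p)$ and $(e^\omega_{\Phi_\omega(p)})$. Let $\Gamma^0_\omega$ be the map for two copies of $(e_p^\omega)$. If $\omega$ ends with the step from $j$ to $i$, define block $\omega$ of $F_i$ by
$$F_{i,\omega}=-ax_{i,\omega}+A_{ii}\Gamma_\omega^0(x_{i,\omega})+M_{ij}\Gamma_\omega(x_{j,\omega^-}).$$
For $i=1$ and $\omega=o$, replace the last term by $t\,e^o_{\pi_o}$. If $\omega$ does not end at $i$, put $F_{i,\omega}=-ax_{i,\omega}$.

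Each $F_i$ depends only on the data of agent $i$. For fixed $i$ and $j$, the map $\omega\mapsto\omega^-$ is injective, so $F_i$ is $M_{ij}$-Lipschitz in $x_j$. As a function of $x_i$, it is $-ax_i$ plus an $A_{ii}$-Lipschitz map, so its one-sided constant is at most $M_{ii}$. Its full Lipschitz constant is at most $3a$, and $\|F_i(t,0)\|\le t$. The closed loop is therefore normalized.

*Step 3: the protocol must find a true label early.* For $\omega$ ending at $i$, put $z_\omega=\langle x_{i,\omega},e^\omega_{\pi_\omega}\rangle$. Let $Z_{i,d}$ be the sum of $z_\omega$ over the walks of length $d$ ending at $i$.

Deleting the last step from $j$ to $i$ matches these walks with the walks of length $d-d_{ij}$ ending at $j$. Lemma 3 and the inequality $\sum z_\omega^+\ge(\sum z_\omega)^+$ then give (13) on $[0,t_*]$, with $\varepsilon_1$ replaced by
$$6aW\vartheta+\|\tilde u_i\|=\varepsilon_0+\|\tilde u_i\|.$$
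Dropping the nonnegative terms yields $Z_{i,d}(T)\ge-2P$, and then $Z_{i,d}(T_1)\ge-4\varepsilon_0\ge-\varepsilon_1$. After $T_1$ the error is at most $2\varepsilon_0\le\varepsilon_1$. Lemma 2 gives $Z_{1,d_*}(t_*)\ge\frac12$.

So, for every choice of the data, some walk $\omega$ of length $d_*$ ending at agent 1 has $z_\omega(t_*)\ge1/(2W)>\vartheta$. Consequently, one fixed walk $\omega=(i_0,\dots,i_l)$ has this property with probability at least $1/W$.

*Step 4: counting bits.* At time $t_*<\tau|\omega|$, let agent 1 list the next-to-last symbols of all labels $p$ with $\langle x_{1,\omega}(t_*),e_p^\omega\rangle>\vartheta$. By Lemma 3 the list has at most $J$ entries. With probability at least $1/W$, it contains the next-to-last symbol of $\pi_\omega$. Lemma 4, applied to the functions attached to the prefixes of $\omega$, gives
$$\frac1W\le\frac JR+d_*\sqrt{\frac{b\ln2+d_*\ln R}{2R}},$$
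where $b$ is the number of bits sent before $t_1$. For large $N$, this forces $b$ to be at least a fixed positive multiple of $R$. Since $R$ grows exponentially in $N$, the theorem follows. ∎

**Remark 3.** For reducible $M$, Theorems 4 and 5 hold whenever an irreducible principal submatrix of order at least two has speed above $1/\tau$. The remaining agents receive $F_i=-ax_i$ and act as relays. If the off-diagonal pattern of that submatrix is a single directed cycle, each $Z_{i,d}$ has at most one term. The proof of Theorem 5 then works with the Euclidean norm.

## VI. Examples

**Example 1 (bounded total gain).** Suppose $\sum_j|M_{ij}|\le L$ for all $i$. Then (5) holds with $y=1_n$, $\beta=1/k$ and $\nu=eL$ whenever $ekL\bar\tau<1$. On every graph, the observer has the rate
$$\lambda=\frac12\Big(\frac1{k\bar\tau}-eL\Big),$$
and for fixed $\ell$ the constant in (8) is independent of $n$.

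Conversely, take two agents $k$ hops apart, with $M_{12}=M_{21}=L$ and zero diagonal. Then $m(\beta)=Le^{k\beta}$ and $v=ekL$. By Remark 3, both converses hold in the Euclidean norm when $ekL\tau>1$. The critical delay of this class is therefore
$$\tau^*=\frac1{ekL}.$$

**Example 2 (consensus-type gains).** Let $M$ be irreducible with zero row sums, and let $\pi$ satisfy $\pi^\top M=0$ and $\sum_i\pi_i=1$. The Perron root of a matrix with nonnegative log-convex entries is log-convex [17]. Applied to $M(\beta)+aI$, this shows that $m$ is convex. Since $m(0)=0$,
$$v=m'(0)=\sum_{i,j}\pi_iM_{ij}d_{ij}.$$
For instance, take four agents communicating over a path, with the gains of unit-weight consensus on the cycle $1,2,3,4,1$. Then $v=\frac24(1+1+1+3)=3$. The critical delay for the class of closed loops with these gains is $1/3$.

## VII. Conclusion and Future Work

For globally Lipschitz closed loops with a given irreducible gain matrix, $\tau v=1$ separates two regimes. Below it, exchanging plans compensates the delay using only local models. Above it, worst-case implementation needs communication exponential in the state dimension on the given network, and cannot have size-independent performance on larger ones.

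The boundary $\tau v=1$ remains open, as does Theorem 5 in the Euclidean norm for general $M$. It would also be useful to identify structured controllers, such as symmetric linear ones, for which local observers converge beyond the worst-case threshold.
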